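# Flow Maps of Fisher–Rao Curves: The Sharp Regularity Threshold for ODE Sampling from Boltzmann Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chemseddine, Wald, Duong and Steidl proved that a Boltzmann curve $\rho_t=e^{-f_t}$ with finite Fisher–Rao action and a Poincaré inequality is driven by a gradient velocity field. Sampling also requires that the ODE of this field transports $\rho_0$ to $\rho_t$. We determine how far their theorem extends in this direction. In every dimension $d\ge2$, energies of class $L^q_tC^\alpha_x$ guarantee a flow map if and only if
$$\alpha\ \ge\ \max\Big\{\frac12,\ \frac{q+2}{3q}\Big\}.$$
Below this threshold, we construct small perturbations of the standard Gaussian for which every solution of the ODE has a law singular to $\rho_t$ at every positive time. Sufficiency follows from a uniqueness theorem for energies in $L^4_tW^{1/2,4}_x$, whose velocity fields need be neither continuous nor of bounded variation. The Fisher–Rao bound is essential: with finite Wasserstein action alone, no exponent $\alpha<1$ suffices.

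## 1 Introduction

A common way to sample from an unnormalized density $\rho_D$ is to join it to a latent density $\rho_Z$ by a curve $\rho_t=e^{-f_t}$, find a velocity field $v_t$ of this curve, and integrate
$$\partial_t\varphi_t=v_t(\varphi_t),\qquad \varphi_0=\mathrm{Id}. \tag{1}$$
The method is exact if $(\varphi_t)_\sharp\rho_0=\rho_t$. Chemseddine et al. (2025) construct the velocity field from a Poincaré inequality and a bound on the Fisher–Rao action. Their theorem asks for no spatial derivative of $f_t$, and they take it as the justification for sampling with (1). The passage from a field to a flow, however, is quoted there only for locally Lipschitz fields.

We show that this passage can fail under the hypotheses of their theorem, and we find the regularity that restores it. The failure differs from teleportation of mass. In our examples, the actions are arbitrarily small and the Poincaré constants are nearly one. Nevertheless, the mass at almost every initial point has to split among uncountably many trajectories.

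**Contributions.**

1. We prove that a gradient velocity field has a unique flow map if the Fisher–Rao action is finite and the energy has half a spatial derivative in $L^4$, see Theorem 2.
2. We construct curves whose optimal velocity field has no flow map, already in the plane, see Theorem 3. They are concatenations of linear interpolations of smooth energies.
3. The two results settle the whole scale $L^q_tC^\alpha_x$, including the critical exponents, see Corollary 4. For square integrability in time, the threshold is $\alpha=2/3$.
4. We show that without the Fisher–Rao bound, flow maps can fail to exist for every $\alpha<1$.

**Related Work.** Flows of nonsmooth fields are available for Sobolev fields (DiPerna & Lions, 1989), for BV fields (Ambrosio, 2004), and for fields whose gradient is a singular integral of an $L^1$ function (Bouchut & Crippa, 2013). In our setting $\nabla\cdot v=\partial_tf+\nabla f\cdot v$, so these theories call for a full derivative of the energy. Champagnat & Jabin (2010) go below one derivative for Hamiltonian systems, and Colombo, Hess-Childs & Rowan (2026) study uniqueness for random Hölder fields.

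On the negative side, Depauw (2003) introduced mixing at infinitely many scales, and Pitcho (2024) studied the stochastic selection of the resulting trajectories. The closest earlier counterexample is due to Pappalettera (2023). For each $\alpha<1$, he gives a divergence-free $C^\alpha$ field with no measure-preserving selection of trajectories. Colombo & Kumar (2026) show that Osgood's condition is sharp for divergence-free fields. These examples do not address optimal fields, since a constant curve of densities has optimal field zero. Cont (2026) points out the gap between the continuity equation and the ODE for diffusion models, using an initial density that vanishes on an open set. Our densities are positive, and the field is dictated by the curve.

Several of our tools are borrowed. The existence proof uses paralinearization (Bony, 1981) and maximal functions along trajectories (Crippa & De Lellis, 2008). Its cancellation is that of Young integration and paracontrolled calculus (Young, 1936; Gubinelli et al., 2015), and it uses a gauge built one frequency at a time, as in Tao (2001). The counterexamples combine two-scale expansions with alternating shears in the spirit of Colombo, Crippa & Sorella (2023).

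## 2 Flow Maps of Boltzmann Curves

### 2.1 General Background

Throughout, $d\ge2$ and $\gamma$ is the standard Gaussian on $\mathbb R^d$. Normalizing constants are included in the energies.

**Definition 1.** A *Boltzmann curve* is a weakly continuous curve of probability densities $\rho_t=e^{-f_t}$ such that $f$ is Borel and locally bounded on $[0,1]\times\mathbb R^d$. Its *Fisher–Rao action* is
$$\mathcal A_{\rm FR}=\int_0^1\!\!\int|\partial_tf_t|^2\,\mathrm d\rho_t\,\mathrm dt,$$
which is infinite if the weak derivative does not exist. A *gradient velocity field* of the curve is a Borel field $v$ with $v_t=\nabla s_t$, $s_t\in H^1_{\rm loc}$, for a.e. $t$, such that
$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0\quad\text{in distributions},\qquad \mathcal A_W=\int_0^1\!\!\int|v_t|^2\,\mathrm d\rho_t\,\mathrm dt<\infty. \tag{2}$$

The field is *optimal* if, for a.e. $t$, it lies in the tangent space $T_{\rho_t}$, the closure of $\nabla C_c^\infty$ in $L^2(\rho_t)$. The optimal field is the unique solution of (2) with minimal action (Ambrosio et al., 2008, Chapter 8).

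Suppose that $\mathcal A_{\rm FR}<\infty$ and
$$\operatorname{Var}_{\rho_t}(\phi)\le K\int|\nabla\phi|^2\,\mathrm d\rho_t\qquad\text{for all } t \text{ and } \phi\in H^1(\rho_t). \tag{P}$$
Then Theorems 1 and 2 of Chemseddine et al. (2025) provide a gradient velocity field with $\mathcal A_W\le K\mathcal A_{\rm FR}$. It is optimal if each $\rho_t$ is bounded.

An *integral curve* is an absolutely continuous path with $X_t'=v_t(X_t)$ for a.e. $t$. A *solution map* is a Borel map $\varphi$ such that $t\mapsto\varphi_t(x)$ is an integral curve starting at $x$, for a.e. $x$. It is a *flow map* if also $(\varphi_t)_\sharp\rho_0=\rho_t$ for all $t$. When $v_t$ has a continuous representative, we use it. We write $f\in L^q_tC^\alpha_x$ if $t\mapsto[f_t]_{C^{0,\alpha}(B)}$ belongs to $L^q(0,1)$ for every ball $B$.

### 2.2 From Velocity Fields to Flow Maps

The results of this section are proved in the appendix.

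**Theorem 2.** *Let $\rho_t$ be a Boltzmann curve with $\mathcal A_{\rm FR}<\infty$, and let $v$ be a gradient velocity field. Suppose that for every ball $B$ there is a nonnegative $G\in L^4([0,1]\times B)$ with*
$$|f_t(x)-f_t(y)|\le|x-y|^{1/2}\big(G_t(x)+G_t(y)\big)\quad\text{for a.e. }(t,x,y)\in[0,1]\times B\times B. \tag{H}$$
*Then $v$ has a flow map. It is unique up to a null set of initial points, and each $\varphi_t$ is injective on a set of full measure.*

Condition (H) holds for $f\in L^4_tC^{1/2}_x$ and for $f\in L^4_tW^{1/2,4}_{x,\rm loc}$, see Lemma A.3. It does not make $v$ weakly differentiable. For example, if only the first coordinate of a product density evolves, then $v$ is a flux divided by the density and is in general as rough as $f$.

**Theorem 3.** *Let $\epsilon>0$. There are three Boltzmann curves with the following common properties.*

- *The energy is continuous, it is smooth for $t>0$, and $\rho_t=\gamma$ for $t=0$ and $t\ge\frac12$.*
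- *The densities are bounded and satisfy* (P) *with $K=1+\epsilon$. The optimal field has $\mathcal A_W\le\epsilon$.*
- *The optimal field has solution maps, and every solution map satisfies*
$$(\varphi_t)_\sharp\rho_0\perp\rho_t\qquad\text{for all }t\in(0,1]. \tag{3}$$

*In addition, the three curves satisfy, respectively:*

(I) *$\mathcal A_{\rm FR}\le\epsilon$, and $f\in C^1([0,1];C^\alpha_{\rm loc})$ for all $\alpha<\frac12$;*

(II) *$\mathcal A_{\rm FR}\le\epsilon$, and $f\in L^q_tC^\alpha_x$ whenever $1\le q<\infty$ and $\alpha<\frac{q+2}{3q}$;*

(III) *$f\in L^\infty_tC^\alpha_x$ for all $\alpha<1$.*

**Corollary 4.** *Let $1\le q\le\infty$ and $0<\alpha\le1$. The following are equivalent.*

(a) *For every Boltzmann curve with* (P), *$\mathcal A_{\rm FR}<\infty$ and $f\in L^q_tC^\alpha_x$, the field of Chemseddine et al. has a flow map.*

(b) *$\alpha\ge\alpha_*(q)$, where $\alpha_*(q)=\frac{q+2}{3q}$ for $q\le4$ and $\alpha_*(q)=\frac12$ for $q\ge4$.*

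Curve (III) shows that the assumption $\mathcal A_{\rm FR}<\infty$ cannot be removed for any $\alpha<1$.

The exponents can be read off from one loop of energies. Add a pattern of amplitude $a$ and wavelength $\ell$ to the Gaussian energy. Move the Gaussian a distance $h$ through the pattern, remove the pattern, and move back. The density returns to $\gamma$, but the particles have been sheared by about $a^2h$. Mixing at scale $\ell$ needs $a^2h\approx\ell$, while a loop of duration $\tau$ has Fisher–Rao action about $(a^2+h^2)/\tau$. Curve (I) uses $a\approx\ell^{1/2}$. Curve (II) uses $a\approx h\approx\ell^{1/3}$ and $\tau\approx\ell^{2/3}$.

## 3 Consequences for Neural Sampling

### 3.1 Linear and Learned Interpolation

**Linear interpolation.** Let $\rho_Z=\gamma$, and let $f_D-f_Z$ be bounded and in $W^{1/2,4}_{\rm loc}$. The curve $\rho_t\propto\rho_Z^{1-t}\rho_D^t$ is a bounded perturbation of $\gamma$, so it satisfies (P). It also has finite Fisher–Rao action and satisfies (H). By Theorem 2, its optimal field gives an exact, almost everywhere invertible sampler. This class contains discontinuous targets.

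**Learned interpolation.** Máté & Fleuret (2023) learn $v_t$ together with the energy $(1-t)f_Z+tf_D+t(1-t)\psi_t$ by minimizing the residual of the continuity equation. Take any smooth target whose linear interpolation from $\gamma$ satisfies (P) and has bounded Fisher–Rao speed. Follow curve (I) until time $\frac12$, and then run this interpolation, smoothly reparametrized. The result has the learned form, with $\psi_t$ bounded in $C^\alpha_{\rm loc}$ for all $\alpha<\frac12$.

With its optimal field, this curve has zero residual for $t>0$. Yet Step 3 of Appendix A.5 applies without change, so the output of every solution map has total variation distance one from $\rho_D$. Checking the hypotheses of Chemseddine et al. for a learned curve is therefore not enough to validate the sampler.

### 3.2 Smooth Energies

For smooth energies the flow map exists, and the obstruction appears as a lack of uniform bounds.

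**Corollary 5.** *Let $\alpha<\alpha_*(q)$. There are $c>0$ and smooth Boltzmann curves $\rho^{(k)}$ from $\gamma$ to $\gamma$ whose actions, Poincaré constants and local $L^q_tC^\alpha_x$ norms are bounded in $k$, and whose optimal flow maps $\varphi^{(k)}$ have the following property. If $\|\Phi_k-\varphi_1^{(k)}\|_{L^1(\gamma)}\le c$ for all $k$, then $\operatorname{Lip}(\Phi_k)\to\infty$.*

## 4 Conclusions

**Discussion.** A Poincaré inequality and finite Fisher–Rao action give a velocity field, but not necessarily a deterministic sampler. On the scale $L^q_tC^\alpha_x$, the missing assumption is exactly $\alpha\ge\alpha_*(q)$. The Fisher–Rao action has a second role besides bounding the Wasserstein action: it is what allows energies with less than one spatial derivative.

**Limitations and Outlook.** Our counterexamples use infinitely many linear interpolations, and we do not determine the threshold for a single one. They concern the optimal field and do not exclude flows of other fields along the same curve. We show that the smoothness $\frac12$ and the time exponent $4$ in (H) are sharp, but make no such claim for the spatial exponent $4$.

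## References

- L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158, 2004.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.
- J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. ENS* 14, 1981.
- F. Bouchut, G. Crippa. Lagrangian flows for vector fields with gradient given by a singular integral. *J. Hyperbolic Differ. Equ.* 10, 2013.
- N. Champagnat, P.-E. Jabin. Well posedness in any dimension for Hamiltonian flows with non BV force terms. *Comm. PDE* 35, 2010.
- J. Chemseddine, C. Wald, R. Duong, G. Steidl. Neural sampling from Boltzmann densities: Fisher–Rao curves in the Wasserstein geometry. *ICLR*, 2025. arXiv:2410.03282.
- M. Colombo, G. Crippa, M. Sorella. Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence. *Ann. PDE* 9, 2023.
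- M. Colombo, E. Hess-Childs, K. Rowan. Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields. arXiv:2608.05931, 2026.
- R. Colombo, A. Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096, 2026.
- R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.
- G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.
- N. Depauw. Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. *C. R. Math.* 337, 2003.
- R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.
- M. Gubinelli, P. Imkeller, N. Perkowski. Paracontrolled distributions and singular PDEs. *Forum Math. Pi* 3, 2015.
- B. Máté, F. Fleuret. Learning interpolations between Boltzmann densities. *TMLR*, 2023.
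- N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17, 1963.
- U. Pappalettera. On measure-preserving selection of solutions of ODEs. arXiv:2311.15661, 2023.
- J. Pitcho. On the stochastic selection of integral curves of a rough vector field. arXiv:2407.02364, 2024.
- T. Tao. Global regularity of wave maps II. Small energy in two dimensions. *Comm. Math. Phys.* 224, 2001.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

## A Appendix

### A.1 Prerequisites

**Superposition principle** (Ambrosio et al., 2008, Theorem 8.2.1). If a weakly continuous curve of probability measures and a Borel field satisfy (2), then there is a random integral curve $X$ with $X_t\sim\rho_t$ for every $t$.

**Higher integrability** (Meyers, 1963). Let $B$ be a ball, and let $\rho$ be bounded between two positive constants on $3B$. There are $p\in(2,4]$ and $C$, depending only on $B$ and these constants, such that every weak solution $s\in H^1(3B)$ of $\nabla\cdot(\rho\nabla s)=g$ satisfies
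$$\|\nabla s\|_{L^p(2B)}\le C\big(\|\nabla s\|_{L^2(3B)}+\|g\|_{L^2(3B)}\big).$$

**Bounded perturbations.** A probability density proportional to $e^g\gamma(\cdot-m)$ has Poincaré constant at most $e^{\operatorname{osc}g}$. This is the Holley–Stroock principle.

**Maximal functions.** Let $M$ be the Hardy–Littlewood maximal operator in $x$, which is bounded on $L^r$ for $r>1$. For a Schwartz function $\kappa$, put $\kappa_j=2^{jd}\kappa(2^j\cdot)$. If $0\le\beta\le1$ and $|z-x|\le2^{-j}$, then
$$\int|\kappa_j(z-y)|\,|y-x|^\beta|g(y)|\,\mathrm dy\le C_\kappa2^{-j\beta}Mg(x). \tag{4}$$
Indeed, the factor multiplying $|g(y)|$ is at most $C2^{j(d-\beta)}(1+2^j|y-x|)^{-d-1}$.

Finally, $\mathrm{Id}=\sum_{j\ge0}P_j$ is a smooth Littlewood–Paley decomposition in $x$. The low-pass part is $P_0$, and the symbols of $P_j$, $j\ge1$, are dyadic dilates of one annular symbol.

### A.2 Existence of the Flow Map

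Assume the hypotheses of Theorem 2 and fix a ball $B$. Choose $\zeta\in C_c^\infty(2B)$ equal to one on $B$, and $\zeta_1\in C_c^\infty(3B)$ equal to one on $2B$. In Lemmas A.1 and A.2, the letters $f$ and $v$ stand for $\zeta_1f$ and $\zeta v$. This does not affect integral curves inside $B$.

The new $f$ is bounded, belongs to $H^1_tL^2_x$, and satisfies (H) on all of $\mathbb R^d$ with a compactly supported $G\in L^4_{t,x}$. The original field is curl-free and satisfies $\nabla\cdot(\rho v)=\rho\,\partial_tf$. Hence, for the new field,
$$D:=\nabla\cdot(e^{-f}v),\qquad \omega_{ik}:=\partial_kv_i-\partial_iv_k$$
are compactly supported functions in $L^2_{t,x}$. By Meyers' estimate, $v\in L^2_tL^p_x$ for some $p\in(2,4]$.

For $j\ge1$, define
$$U_j=\nabla\Delta^{-1}P_jf,\qquad W_j=\nabla U_j=\nabla^2\Delta^{-1}P_jf.$$
The next lemma says that $P_jv$ equals $W_jv$ up to an error of the size expected for a Sobolev field. We suppress the time variable.

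**Lemma A.1.** *There are nonnegative functions $\Gamma\in L^{4/3}_{\rm loc}$ and $H\in L^1_{\rm loc}$ on $[0,1]\times\mathbb R^d$ and a null set $\mathcal N$ with the following properties. If $(t,x),(t,y)\notin\mathcal N$, $j\ge1$ and $|z-x|\le2^{-j}$, then*
$$|\nabla^mU_j(z)|\le C2^{j(m-3/2)}MG(x),\qquad m=0,1,2, \tag{5}$$
$$|v(x)-v(y)|\le C|x-y|^{1/2}\big(\Gamma(x)+\Gamma(y)\big), \tag{6}$$
$$|\partial_t\nabla^mU_j(z)|+\big|\nabla_z^m\big(P_jv(z)-W_j(z)v(x)\big)\big|\le C2^{j(m-1)}H(x),\qquad m=0,1. \tag{7}$$
*Moreover, $v(x)=\sum_{j\ge0}P_jv(x)$, and $|\nabla P_0v(z)|\le CH(x)$ for $|z-x|\le1$.*

*Proof.* We have $\nabla^mU_j=2^{j(m-1)}\kappa_j*f$ for a Schwartz kernel $\kappa$ of mean zero. Subtracting $f(x)$ and using (H) and (4) gives (5). Applying (4) to $\partial_tf$ bounds the first term in (7) by $C2^{j(m-1)}M(\partial_tf)(x)$.

Fix $x$ and put $\sigma(y)=e^{f(x)-f(y)}$. Then
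$$\nabla\cdot v=\nabla\cdot((1-\sigma)v)+e^{f(x)}D,\qquad \Delta v=\nabla(\nabla\cdot v)+\nabla\cdot\omega.$$
Therefore, for $j\ge1$,
$$P_jv=P_j\Delta^{-1}\nabla\nabla\cdot\big((1-\sigma)v\big)+P_j\Delta^{-1}\big(e^{f(x)}\nabla D+\nabla\cdot\omega\big). \tag{8}$$
The first operator is convolution with mean-zero kernels of the form $\kappa_j$. Those acting on $D$ and $\omega$ have kernels of the form $2^{-j}\kappa_j$.

Since $f$ is bounded, $|1-\sigma(y)|\le C|y-x|^{1/2}(G(x)+G(y))$. Thus (4) gives
$$|\nabla^mP_jv(z)|\le C2^{j(m-1/2)}\Gamma(x),\qquad m=0,1, \tag{9}$$
where
$$\Gamma=G\,Mv+M(Gv)+Mv+MD+M\omega.$$
Estimate (9) also holds for $j=0$, directly by (4). In particular, $\sum_jP_jv$ converges absolutely almost everywhere, and its sum is $v$.

To prove (6) for $2^{-n-1}<|x-y|\le2^{-n}$, $n\ge0$, use (9) with $m=1$ for $j\le n$, use it with $m=0$ at both points for $j>n$, and sum. For $|x-y|>1$, use $|v|\le\Gamma$.

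Next write $(1-\sigma)v=(f-f(x))v(x)+F$, where
$$F=(1-\sigma)(v-v(x))+\big(1-\sigma-(f-f(x))\big)v(x).$$
In (8), the term $(f-f(x))v(x)$ contributes exactly $W_jv(x)$. By (H), (6) and Taylor's formula,
$$|F(y)|\le C|y-x|\Big[(G(x)+G(y))(\Gamma(x)+\Gamma(y))+(G(x)+G(y))^2|v(x)|\Big].$$
Now (4) gives (7), and the bound on $\nabla P_0v$, with
$$H=MG\,M\Gamma+M(G\Gamma)+|v|M(G^2)+MD+M\omega+Mv+M(\partial_tf).$$

It remains to check integrability. Put $1/p_1=1/4+1/p$ and $1/p_2=1/2+1/p$, so that $4/3<p_1\le2$ and $p_2>1$. Hölder's inequality, the maximal theorem and the compact supports give $\Gamma\in L^{4/3}_tL^{p_1}_x$, and then $H\in L^1_tL^{p_2}_x$. ∎

Given two paths $X,Y$, define the functions of time
$$g=MG(X)+MG(Y),\qquad V=|v(X)|+|v(Y)|,$$
$$\Lambda=(1+g^2)V+g\big(\Gamma(X)+\Gamma(Y)\big)+H(X)+H(Y).$$

**Lemma A.2.** *Let $X,Y$ be integral curves in $B$ that avoid $\mathcal N$ for a.e. $t$, and suppose $\Lambda\in L^1(0,1)$. If they meet at some time, then they coincide.*

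*Proof.* Put $\delta=X-Y$. Let $n\ge1$ and $\varepsilon=2^{-n}$, and let $J$ be an interval on which $|\delta|\le\varepsilon$. We claim that if $|\delta|$ takes the values $\varepsilon/2$ and $\varepsilon$ at the two ends of $J$, then
$$\int_J\Lambda\,\mathrm dt\ge\frac cn, \tag{10}$$
with $c>0$ independent of $n$ and $J$.

*Step 1: an equation for $\delta$.* Define
$$R=\sum_{j>n}\big(U_j(t,X_t)-U_j(t,Y_t)\big),\qquad A_j=\int_0^1W_j(t,Y_t+\theta\delta_t)\,\mathrm d\theta\quad(1\le j\le n).$$
Each $U_j$ belongs to $H^1((0,1);C_b^3)$, so the chain rule holds along the paths. The series for $R$ converges uniformly, because $\|U_j\|_\infty\le C2^{-j}$. Its series of derivatives converges in $L^1$ by (5) and (7). Hence $R$ and $A_j$ are absolutely continuous, and a.e. on $J$,
$$|R|\le C\varepsilon^{3/2}g,\qquad |R'|\le C\big(\varepsilon^{1/2}gV+\varepsilon\Lambda\big), \tag{11}$$
$$|A_j|\le C2^{-j/2}g,\qquad |A_j'|\le C\big(2^{j/2}gV+\Lambda\big). \tag{12}$$

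For $j>n$, estimate (7) with $m=0$ gives $P_jv(X)=\frac{\mathrm d}{\mathrm dt}U_j(t,X_t)+O(2^{-j}\Lambda)$, and likewise for $Y$.

For $1\le j\le n$, put $z_\theta=Y+\theta\delta$. The tensor $\nabla W_j$ consists of third derivatives of a scalar function, so it is symmetric. Thus (7) with $m=1$ gives
$$\nabla P_jv(z_\theta)=(v(X)\cdot\nabla)W_j(z_\theta)+O(\Lambda).$$
By (5) and (6),
$$|\nabla W_j(z_\theta)|\,|z_\theta'-v(X)|\le C2^{j/2}g\,\varepsilon^{1/2}\big(\Gamma(X)+\Gamma(Y)\big)\le C\Lambda.$$
Also $|\partial_tW_j(z_\theta)|\le C\Lambda$ by (7). Integrating in $\theta$, we obtain
$$P_jv(X)-P_jv(Y)=A_j'\delta+O(\varepsilon\Lambda).$$
The term $j=0$ is $O(\varepsilon\Lambda)$. Summing over $j$ yields
$$\delta'=\sum_{j=1}^nA_j'\delta+R'+O(n\varepsilon\Lambda). \tag{13}$$

*Step 2: truncation.* Let $\eta=1/20$. Let $\widetilde R$ be the projection of $R$ onto the centered ball of radius $\eta\varepsilon$. Let $B_j$ be the projection of $A_j$ onto the centered Frobenius ball of radius $\eta/n$. These projections are 1-Lipschitz and fix zero, so (11) and (12) hold for $\widetilde R$ and $B_j$ as well.

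Almost everywhere, $R'=\widetilde R'$ unless $|R|>\eta\varepsilon$. In that case $1\le C\varepsilon^{1/2}g$ by (11), and so $|R'-\widetilde R'|\le C\varepsilon\Lambda$. Similarly, $A_j'=B_j'$ unless $2^{j/2}\le Cng$. Summing the geometric series over these $j$ gives
$$\sum_{j=1}^n|A_j'-B_j'|\le Cn\Lambda.$$
Using both bounds on $\widetilde R$, we also have
$$\sum_{j=1}^n|B_j'|\,|\widetilde R|\le C\varepsilon^{-1/2}gV\cdot\varepsilon^{3/2}g+Cn\Lambda\cdot\eta\varepsilon\le Cn\varepsilon\Lambda.$$
Therefore $\widetilde\delta=\delta-\widetilde R$ satisfies
$$\widetilde\delta\,'=\sum_{j=1}^nB_j'\,\widetilde\delta+O(n\varepsilon\Lambda). \tag{14}$$

*Step 3: an approximate integrating factor.* Let
$$\Pi=(I-B_1)(I-B_2)\cdots(I-B_n).$$
Since $\sum_j|B_j|\le\eta$, all partial products have operator norm at most $e^\eta$. Write $\Pi=L_j(I-B_j)N_j$, where $L_j$ and $N_j$ collect the factors to the left and right of the $j$th one. Then
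$$\Pi'+\Pi\sum_jB_j'=\sum_jL_j\big[(I-B_j)N_jB_j'-B_j'N_j\big].$$
Both $N_j$ and $(I-B_j)N_j$ differ from $I$ by at most
$$C\sum_{i\ge j}|B_i|\le C\min\{1,2^{-j/2}g\}.$$
By (12), each bracket is therefore $O(\Lambda)$. Together with (14), this gives
$$|(\Pi\widetilde\delta)'|\le Cn\varepsilon\Lambda.$$
At every time in $J$,
$$|\Pi\widetilde\delta-\delta|\le\big((e^\eta-1)(1+\eta)+\eta\big)\varepsilon\le\varepsilon/8.$$
So $\Pi\widetilde\delta$ changes by at least $\varepsilon/4$ across $J$. This proves (10).

*Step 4: conclusion.* Suppose $\delta(t_0)=0$ and $\delta(t_1)\ne0$. For large $n$, let $r_n$ be the first time at which $|\delta|=2^{-n}$ when moving from $t_0$ towards $t_1$. The intervals between $r_{n+1}$ and $r_n$ have disjoint interiors, and (10) applies to each. Since $\sum1/n=\infty$, this contradicts $\Lambda\in L^1$. ∎

**Proof of Theorem 2.** Let $X,Y$ be random integral curves of the original field on a common probability space, with $X_t\sim\rho_t$ and $Y_t\sim\rho_t$. Fix $B$. By Young's inequality, $\Lambda\le C(\mathcal H(t,X_t)+\mathcal H(t,Y_t))$, where
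$$\mathcal H=1+(MG)^4+|v|^2+\Gamma^{4/3}+H\in L^1([0,1]\times B).$$
The densities are bounded on $[0,1]\times B$. Hence the hypotheses of Lemma A.2 hold almost surely on the event that both paths stay in $B$. Exhausting $\mathbb R^d$ by countably many balls shows that, almost surely, $X$ and $Y$ coincide if they meet.

Take $X$ from the superposition principle, and let $Y$ be a conditionally independent copy given $X_0$. Then $X=Y$ almost surely, so the conditional law of $X$ given $X_0$ is a point mass. This defines a flow map. Two flow maps agree almost everywhere, as one sees by applying both to the same $X_0\sim\rho_0$. Conditioning on $X_t$ instead shows that $X_0$ is almost surely a function of $X_t$, which gives injectivity. ∎

### A.3 Sobolev and Hölder Energies

**Lemma A.3.** *For a Boltzmann curve with $\mathcal A_{\rm FR}<\infty$, condition* (H) *holds if $f\in L^4_tW^{1/2,4}_{x,\rm loc}$, or if $f\in L^q_tC^\alpha_x$ with $\alpha\ge\alpha_*(q)$.*

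*Proof.* In the Sobolev case, average $|f(x)-f(y)|\le|f(x)-f(z)|+|f(z)-f(y)|$ over $z$ in the ball with diameter $[x,y]$. Hölder's inequality gives (H) with
$$G_t(x)^4=C\int_{3B}\frac{|f_t(x)-f_t(z)|^4}{|x-z|^{d+2}}\,\mathrm dz.$$

In the Hölder case we may assume $\alpha=\alpha_*(q)$. Put $N(t)=[f_t]_{C^{0,\alpha}(B)}$. For $q\ge4$, take $G=N$.

Let $q<4$. Define $E(t,x)$ as $1+\operatorname{diam}B$ plus the uncentered maximal function in time of $\partial_tf(\cdot,x)$. Since $\mathcal A_{\rm FR}<\infty$, we have $E\in L^2([0,1]\times B)$. Write $r=|x-y|$ and $\bar E=E(t,x)+E(t,y)$. Compare $f_t(x)-f_t(y)$ with its average over a time interval of length $\tau\le1$ that contains $t$. For a.e. $(t,x,y)$, this gives
$$|f_t(x)-f_t(y)|\le r^\alpha\tau^{-1/q}\|N\|_q+\tau\bar E.$$
Choose $\tau=(r^\alpha/\bar E)^{q/(q+1)}\le1$. Combined with the Hölder bound at time $t$, this yields
$$|f_t(x)-f_t(y)|\le C\min\big\{r^\alpha N(t),\ (r^{\alpha q}\bar E)^{1/(q+1)}\big\}.$$
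The numbers $\lambda=\frac{q(q-1)}{2(q+2)}$ and $\mu=\frac{4-q}{2(q+2)}$ are nonnegative and satisfy
$$\lambda+(q+1)\mu=1,\qquad \alpha(\lambda+q\mu)=\tfrac12,\qquad \tfrac\lambda q+\tfrac\mu2=\tfrac14.$$
By the first two identities, a geometric mean of the two bounds gives (H) with $G=CN^\lambda E^\mu$. By the third, $G\in L^4$. ∎

### A.4 A Loop of Four Linear Interpolations

Functions of $(\xi,\eta)\in\mathbb R^2$ are evaluated at $x/\ell$ through the first two coordinates of $x$. Periodic means $2\pi$-periodic, and $\langle\cdot\rangle$ denotes the mean over a period. In this subsection, constants depend only on $d$.

Let $p=p(\eta)$ be smooth and periodic with $\|p\|_{C^4}\le b\le b_0$, where $b_0$ is a small constant. Set
$$Q=p''-p,\qquad w=\tfrac12(p^2+p'^2),\qquad \Theta=Q\cos\xi+\tfrac12(pQ-p'Q')\sin^2\xi.$$
For $0<\ell\le1$, let $g(x)=\Theta(x/\ell)$. Then
$$\|g\|_\infty\le Cb,\qquad [g]_{C^\alpha}\le Cb\ell^{-\alpha}. \tag{15}$$
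Given $h>0$, consider the probability densities proportional to $e^{\sigma g}\gamma_m$, where $\gamma_m=\gamma(\cdot-m)$. Let $(\sigma,m)$ run along the four straight legs
$$(0,0)\to(1,0)\to(1,he_1)\to(0,he_1)\to(0,0).$$
Up to normalization, each leg is a linear interpolation of energies.

The densities are bounded, satisfy (P) and have bounded Fisher–Rao speed. Hence the optimal field $v=\nabla s$ exists and is bounded in $L^2(\rho)$. Interior regularity for $\Delta s-\nabla f\cdot\nabla s=\partial_tf$ makes $v$ locally Lipschitz in $x$, uniformly along the loop. By the superposition principle, it has a flow map. Let $T$ be its value at the end of the loop, so that $T_\sharp\gamma=\gamma$.

**Lemma A.4.** *Let $S(x)=x-h\big(w(x_2/\ell)-\langle w\rangle\big)e_1$. Then*
$$\|T-S\|_{L^2(\gamma)}\le Cb\ell\,(1+h)\big(1+hb^2/\ell\big)^2. \tag{16}$$
*When each leg is run at unit speed in $(\sigma,m)$, we have $\|v\|_{L^2(\rho)}\le Cb\ell$ on legs 1 and 3, $\|v-e_1\|_{L^2(\rho)}\le Cb$ on leg 2, and $v=-e_1$ on leg 4.*

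*Proof. Step 1: the periodic cell.* Define
$$E=\nabla(\xi+p\sin\xi)=(1+p\cos\xi,\ p'\sin\xi),$$
$$\Xi_1=\xi-p\sin\xi+\tfrac14(p^2-p'^2)\sin2\xi,\qquad \Xi_2=\eta+p'\cos\xi-\tfrac12p'Q\sin^2\xi.$$
We have $\nabla\cdot E=Q\sin\xi$. Expanding to second order gives, up to uniform errors $O(b^3)$,
$$\begin{aligned}
E\cdot\nabla\Theta&=-Q\sin\xi+\big[(pQ-p'Q')-pQ+p'Q'\big]\sin\xi\cos\xi,\\
E\cdot\nabla\Xi_1&=1-p^2\cos^2\xi-p'^2\sin^2\xi+\tfrac12(p^2-p'^2)\cos2\xi,\\
E\cdot\nabla\Xi_2&=\big[-pp'-p'Q+p'p''\big]\sin\xi\cos\xi.
\end{aligned}$$
Consequently,
$$\nabla\cdot(e^\Theta E)=O(b^3),\qquad E\cdot\nabla\Xi_1=1-w+O(b^3),\qquad E\cdot\nabla\Xi_2=O(b^3). \tag{17}$$

Let $\lambda=\langle e^\Theta\rangle/\langle e^\Theta E_1\rangle$. Multiply the second identity in (17) by $e^\Theta$, average, and integrate the periodic function $\Xi_1-\xi$ by parts. This gives $\langle e^\Theta E_1\rangle=\langle e^\Theta\rangle(1-\langle w\rangle)+O(b^3)$, so
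$$\lambda=1+\langle w\rangle+O(b^3). \tag{18}$$
The periodic field $e^\Theta(\lambda E-e_1)$ is $O(b)$ and has mean zero. For the first component, this is the definition of $\lambda$. The second component is odd in $\xi$.

*Step 2: the optimal field.* A smooth periodic function $F$ of mean zero is the divergence of a periodic field of size $C\|F\|_\infty$, namely $\nabla\Delta^{-1}F$. Integration by parts therefore gives, uniformly in $m$,
$$\Big|\int\phi(x)\,P(x-m)\,F(x/\ell)\,\mathrm d\gamma_m\Big|\le C\ell\,\|F\|_\infty\|\phi\|_{H^1(\gamma_m)}, \tag{19}$$
where $P$ is $1$ or a coordinate function.

Let $\rho=e^{\sigma g}\gamma_m/Z$. The norm of a field in $T_\rho$ is the supremum of its pairings with $\nabla\phi$, over $\phi\in C_c^\infty+\mathbb R$ with $\int\phi\,\mathrm d\rho=0$ and $\|\nabla\phi\|_{L^2(\rho)}\le1$. By (P), these functions satisfy $\|\phi\|_{H^1(\gamma_m)}\le C$.

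On legs 1 and 3, the continuity equation gives
$$Z\int v\cdot\nabla\phi\,\mathrm d\rho=\pm\int\phi\,(g-c)e^{\sigma g}\,\mathrm d\gamma_m$$
for every constant $c$. Choose $c=O(b)$ with $\langle(\Theta-c)e^{\sigma\Theta}\rangle=0$. Then (19) yields $\|v\|_{L^2(\rho)}\le Cb\ell$.

On leg 2, put $\widehat v(x)=\lambda E(x/\ell)$, with all further components zero. This is the gradient of a Lipschitz function, so it lies in $T_\rho$. The continuity equation gives $\int v\cdot\nabla\phi\,\mathrm d\rho=\int\phi\,(x-m)_1\,\mathrm d\rho$. Hence
$$Z\int(v-\widehat v)\cdot\nabla\phi\,\mathrm d\rho=\int\phi\Big[\nabla\cdot(e^g\widehat v)-(x-m)\cdot e^g(\widehat v-e_1)\Big]\,\mathrm d\gamma_m.$$
The two oscillating factors have cell mean zero and sizes $O(b^3/\ell)$ and $O(b)$. By (19),
$$\|v-\widehat v\|_{L^2(\rho)}\le C(b^3+b\ell). \tag{20}$$
In particular, $\|v-e_1\|_{L^2(\rho)}\le Cb$. Leg 4 is a translation, so $v=-e_1$ there.

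*Step 3: trajectories.* Start the loop at $X\sim\gamma$, and let $Y_r$, $0\le r\le h$, be the position on leg 2. All errors below are measured in $L^2$ of the probability space. By Step 2, legs 1 and 3 move the particle by $O(b\ell)$.

Since $Y_r$ has the law of the current density, (17), (18) and (20) give
$$\frac{\mathrm d}{\mathrm dr}\,\ell\,\Xi_2(Y_r/\ell)=O(b^3+b\ell),$$
$$\frac{\mathrm d}{\mathrm dr}\,\ell\,\Xi_1(Y_r/\ell)=1+\langle w\rangle-w(Y_{r,2}/\ell)+O(b^3+b\ell).$$
Moreover, $|\ell\,\Xi_i(x/\ell)-x_i|\le Cb\ell$. Put $\mathcal E=b\ell+h(b^3+b\ell)$. The first equation gives $Y_{r,2}=X_2+O(\mathcal E)$. The same bound holds for the coordinates $i\ge3$, directly by (20).

Since $|w'|\le Cb^2$, replacing $Y_{r,2}$ by $X_2$ in the second equation costs $O(b^2\mathcal E/\ell)$. Thus
$$Y_h=S(X)+he_1+O\big(\mathcal E(1+hb^2/\ell)\big).$$
Leg 4 subtracts $he_1$. As $\mathcal E\le b\ell(1+h)(1+hb^2/\ell)$, estimate (16) follows. ∎

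**Remark A.5.** The loop can be *recentered* by replacing $\rho$ with $\rho(\cdot+m)$. The field becomes $v(\cdot+m)-m'$, which is again optimal because constant fields are tangent. The map $T$ is unchanged, since $m=0$ at both ends. By Lemma A.4, the recentered loop has Wasserstein length at most $Cb(1+h)$.

### A.5 Splitting of Mass

**Proof of Theorem 3.** *Step 1: the curves.* Let $\ell_k=(k!)^{-2}$. Put $n_k=e_1$ for even $k$ and $n_k=e_2$ for odd $k$. Mollifying the periodic sawtooth gives odd, smooth, periodic functions $u_k$ with
$$u_k(\eta)=\eta\quad\text{for }|\eta|\le\pi-k^{-2},\qquad \|u_k^{(j)}\|_\infty\le Ck^{2j}\quad(0\le j\le4).$$
Choose amplitudes, distances and durations as follows.

| Curve | $a_k$ | $h_k$ | $\tau_k$ |
|---|---|---|---|
| (I) | $2^k\ell_{k-1}^{1/2}$ | $4^{-k}$ | $2^{-k}$ |
| (II) | $\ell_{k-1}^{1/3}$ | $\ell_{k-1}^{1/3}$ | $2^k\ell_{k-1}^{2/3}$ |
| (III) | $4^k\ell_{k-1}$ | $16^{-k}/\ell_{k-1}$ | $2^{-k}$ |

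In each case,
$$a_k^2h_k=\ell_{k-1},\qquad a_k(1+h_k)\le C4^{-k}. \tag{21}$$
Set $p_k=a_k(k^4-k^{-4}u_k)$, so that $\|p_k\|_{C^4}\le b_k:=Ck^4a_k$. Loop $k$ is the loop of Appendix A.4 with data $(p_k,\ell_k,h_k)$ and with $(n_{k-1},n_k)$ in place of $(e_1,e_2)$. In case (III), we recenter it.

Fix a large $k_0$ and put $t_k=\sum_{j>k}\tau_j$. For $k>k_0$, run loop $k$ on $[t_k,t_{k-1}]$. Give each leg a quarter of this interval, using a fixed smooth increasing schedule that is flat at both ends. Set $\rho_t=\gamma$ for $t=0$ and $t\ge t_{k_0}$.

The energy is continuous, and it is smooth for $t>0$. The Poincaré constants on loop $k$ are at most $e^{Cb_k}$. In cases (I) and (II), both actions of loop $k$ are at most
$$C(b_k^2+h_k^2)/\tau_k\le Ck^82^{-k}.$$
In case (III), its Wasserstein action is at most $Cb_k^2(1+h_k)^2/\tau_k\le Ck^88^{-k}$. Taking $k_0$ large gives the required bounds involving $\epsilon$, as well as $t_{k_0}\le\frac12$.

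The regularity claims follow from (15), because $\ell_k$ decays faster than every exponential.

- In case (I), the $C^\alpha(B)$ norms of $f_t-f_0$ and $\partial_tf_t$ on loop $k$ are at most $C_B(b_k\ell_k^{-\alpha}+h_k)/\tau_k$. This tends to zero for $\alpha<\frac12$.
- In case (II), $\tau_k(b_k\ell_k^{-\alpha})^q\le C^k\ell_k^{(q+2)/3-\alpha q}$. This is summable for $\alpha<\frac{q+2}{3q}$.
- In case (III), $b_k\ell_k^{-\alpha}\le C^k\ell_k^{1-\alpha}$. This tends to zero for $\alpha<1$.

*Step 2: each loop adds one frequency.* Let $T_k$ be the map of loop $k$. Its shear profile is
$$w_k=a_k^2\big(\tfrac12k^8-u_k+O(k^{-4})\big),$$
and $h_kb_k^2/\ell_k\le Ck^{10}$. Lemma A.4 and (21) therefore give
$$T_k(x)=x+\ell_{k-1}\,u_k(n_k\cdot x/\ell_k)\,n_{k-1}+O_{L^2(\gamma)}(\ell_{k-1}k^{-4}). \tag{22}$$

For $k\ge m\ge k_0$, define
$$\nu_{m,k}=\sum_{j=m}^k\frac{n_j}{\ell_j},\qquad \theta_{m,k}(x)=e^{i\nu_{m,k}\cdot x}.$$
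Then $1\le\ell_k|\nu_{m,k}|\le2$ and $\ell_k\,\nu_{m,k}\cdot n_k=1+O(k^{-2})$. For $k>m$, formula (22) implies
$$\theta_{m,k-1}(T_k(x))=\theta_{m,k-1}(x)\,e^{iu_k(n_k\cdot x/\ell_k)}+O_{L^1(\gamma)}(k^{-2}).$$
The last exponential equals $e^{in_k\cdot x/\ell_k}$ outside a periodic family of strips of Gaussian measure $O(k^{-2})$. Hence
$$\|\theta_{m,k-1}\circ T_k-\theta_{m,k}\|_{L^1(\gamma)}\le Ck^{-2}.$$
All the maps $T_j$ preserve $\gamma$, so these errors add without amplification:
$$\|\theta_{m,m}\circ T_{m+1}\circ\cdots\circ T_k-\theta_{m,k}\|_{L^1(\gamma)}\le C/m. \tag{23}$$
The constant is independent of $k$, $m$ and $k_0$.

*Step 3: every solution map is singular.* Let $X$ be given by the superposition principle. The field is locally Lipschitz on $[t,1]$ for every $t>0$. Two integral curves that meet at a positive time therefore agree on $(0,1]$, and by continuity also at $0$. In particular, $X_{t_{k-1}}=T_k(X_{t_k})$ almost surely.

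For every bounded Borel function $\chi$ and every integer $n\ne0$,
$$\mathbb E\big[\theta_{m,k}(X_{t_k})^n\chi(X_0)\big]\longrightarrow0\qquad(k\to\infty). \tag{24}$$
To see this, first let $\chi$ be continuous. Replacing $\chi(X_0)$ by $\chi(X_{t_k})$ changes the expectation by $o(1)$. Since $X_{t_k}\sim\gamma$, the Riemann–Lebesgue lemma applies. The general case follows by approximation in $L^1(\gamma)$.

Let $\varphi$ be a solution map. For fixed $m$, put
$$Z_k=\theta_{m,k}(X_{t_k})\,\overline{\theta_{m,m}(\varphi_{t_m}(X_0))}.$$
By (24), the law of $Z_k$ converges to the uniform law on the unit circle. By (23), $\mathbb E|Z_k-Z_m|\le C/m$. For $0<r<1$, it follows that
$$\mathbb P\big(X_{t_m}=\varphi_{t_m}(X_0)\big)\le\mathbb P(Z_m=1)\le\frac C{mr}+\limsup_k\mathbb P(|Z_k-1|\le r)\le\frac C{mr}+Cr.$$
Take $r=m^{-1/2}$ and let $m\to\infty$. We obtain
$$\mathbb P\big(X_t=\varphi_t(X_0)\text{ for all }t\big)=0. \tag{25}$$

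Let $\Omega$ be a Borel set of full measure such that $\varphi_\cdot(x)$ is an integral curve from $x$ for each $x\in\Omega$. Fix $t>0$. The map $\varphi_t$ is injective on $\Omega$, so $\varphi_t(\Omega)$ is Borel by the Lusin–Souslin theorem. This set carries $(\varphi_t)_\sharp\gamma$. If $X_t=\varphi_t(x)$ for some $x\in\Omega$, then the two curves coincide and $x=X_0$. Thus (25) gives $\rho_t(\varphi_t(\Omega))=0$, which is (3).

Finally, solution maps exist. By disintegration, we can realize $X$ as $\Psi(X_0,U)$, where $\Psi$ is Borel and $U$ is uniform on $[0,1]$ and independent of $X_0$. By Fubini's theorem, $\Psi(\cdot,u)$ is a solution map for a.e. $u$. Applying (25) to these maps also shows that the conditional law of $X$ given $X_0$ almost surely has no atoms. ∎

**Proof of Corollary 4.** If $\alpha\ge\alpha_*(q)$, apply Lemma A.3 and Theorem 2. If $\alpha<\alpha_*(q)$, use curve (I) for $q\ge4$ and curve (II) for $q<4$. Their densities are bounded, so the field of Chemseddine et al. is the optimal one. By (3), it has no flow map. ∎

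**Proof of Corollary 5.** Take curve (I) or (II) as above, with $m=k_0$ so large that the bound in (23) is at most $\frac14$. Replace the curve by $\gamma$ on $[0,t_k]$. The resulting curves are smooth, satisfy the uniform bounds, and have $\varphi_1^{(k)}=T_{m+1}\circ\cdots\circ T_k$.

Let $c=\ell_m/4$, and let $\Phi_k$ be $L$-Lipschitz with $\|\Phi_k-\varphi_1^{(k)}\|_{L^1(\gamma)}\le c$. Then $\|\theta_{m,m}\circ\Phi_k-\theta_{m,k}\|_{L^1(\gamma)}\le\frac12$. Gaussian integration by parts in the direction of $\nu_{m,k}$ gives
$$\frac12\le\Big|\int\theta_{m,k}\,\overline{\theta_{m,m}\circ\Phi_k}\,\mathrm d\gamma\Big|\le\ell_k\Big(1+\frac L{\ell_m}\Big).$$
Since $\ell_k\to0$, the Lipschitz constants tend to infinity. ∎
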